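# Delay-Optimal Buffer-Aware Scheduling in Relay Trees: An Exact Bottleneck Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal tradeoff between average delay and average power is known for one buffered link with a convex power cost. We determine it exactly for networks of any size in which one packet stream is multicast over a tree. The links are static, do not interfere, and share one convex power function up to link-dependent gains. The arrivals are bounded, stationary and ergodic, a common window limits the backlog along each path, and information about arrivals travels no faster than the data. For any feasible per-link power budgets, a single policy minimizes the queueing delay at all nodes simultaneously. The minimum at each node equals the optimal single-link delay of the weakest link on its path. This holds for the mean delay and, under in-order delivery, for the probability of missing a deadline. For Markov traffic and mean delay, each link runs a threshold rule on one counter.

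The common power function is essential. For two strictly convex power functions, the two-hop law holds for all Markov traffic if and only if they agree up to scale and a linear term. With arbitrary convex functions on a tree, it is NP-hard even to decide whether the budgets are feasible. For lines with strictly convex link functions, Markov traffic and a total power budget, we characterize exactly when relay buffers are never needed.

**Index Terms.** Cross-layer design, multi-hop networks, multicast, Constrained Markov Decision Process, delay-power tradeoff, threshold policy, submodularity.

## I. Introduction

A transmitter whose power is convex in its rate saves energy by buffering bursts and sending them slowly, at the cost of delay. Most delay-sensitive traffic crosses several such transmitters, each with its own energy supply. A designer then needs to know where packets should wait and how much delay the network must add.

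The links of a network often have the same power function up to a constant, as in the following two cases.

1. On Gaussian links of equal bandwidth, sending $s$ bits per channel use costs $(N_v/g_v)(4^s-1)$. Only the noise level $N_v$ and the gain $g_v$ depend on the link.
2. Identical radios with a common modulation table and error target need the same received energy for each rate. Path loss only rescales the table.

The single-link problem is well understood. Berry and Gallager [4] studied its large-delay behaviour under fading. For Bernoulli batch arrivals, Chen, Chen, Lee and Shroff [1] showed that the optimal tradeoff curve is piecewise linear and is attained by threshold policies. Their results were extended to general i.i.d. arrivals in [2] and to Markov arrivals in [3]. The linear programs in these papers have a variable for each state and action, and a tree with $K$ links can have exponentially many states in $K$.

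For networks, Lyapunov methods approach the minimum power with a delay guarantee [5], but do not give the exact tradeoff. Work on controlled tandem queues with random service gives monotonicity results and conditions for simple policies to be optimal [6]–[8]. Exact reductions to single stages are known in other settings: tandems with fixed service times [9], serial inventories with linear shipping costs [10], and smoothing of stored video over paths and trees [11], [12]. In the first there is no rate control, in the second there is no convex rate cost, and in the third all future data are known. We know of no exact delay-power region for a network of arbitrary size with random arrivals and causal rate control.

In this paper we obtain that region for one stream on a tree of static, non-interfering links with proportional power functions. Let $D^*(x)$ be the optimal queueing delay of one link with power budget $x$. If link $u$ has power coefficient $c_u$ and budget $P_u^{\rm th}$, then in the model of Section II the least queueing delay at node $v$ is

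$$\max_{u\text{ on the path to }v} D^*\!\left(P_u^{\rm th}/c_u\right),$$

and one policy attains this value at every node. Queueing delay therefore does not accumulate over hops, and a weak branch costs the other receivers nothing.

The lower bound is immediate. To attain it, every link must behave as if it were attached to the source, yet never need a packet that its parent has not delivered. We show that optimal single-link schedules for different budgets can be ordered in every timeslot of every sample path. The tool is the lattice method of Topkis [13]. The resulting monotonicity in the Lagrange multiplier is of the kind called full indexability in [14], and it is implicit in Algorithm 2 of [1], which only ever raises thresholds. The same comparison solves the problem with a total power budget and gives the minimum powers when each relay has its own finite buffer. We then show that the law fails for every other pair of strictly convex power functions, and that the general tree problem is NP-hard.

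Section II gives the model. Section III orders the optimal policies of the Lagrangian relaxation, and Section IV solves the network problem. Section V treats links with different power functions. Section VI gives a numerical example, and Section VII concludes.

## II. System Model

Time is slotted. The traffic state $m[n]$, $n\ge1$, is a stationary ergodic process on a finite set. At the beginning of timeslot $n$, the source observes $m[n]$ and receives $a[n]=a(m[n])\in\{0,\dots,S\}$ packets. The mean arrival rate $\rho$ satisfies $0<\rho<S$. We call the traffic *Markov* if $m[n]$ is a Markov chain.

The network is a tree of $K$ links rooted at the source, and every packet must cross every link. Each link is named after the node that it enters. We write $u\preceq v$ if link $u$ lies on the path from the source to node $v$, including $u=v$. All links can be active at once without interference.

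A packet needs one timeslot per hop. We therefore give each link a local clock: timeslot $n$ of a link at depth $\ell$ is timeslot $n+\ell-1$ of the source. In its timeslot $n$, link $v$ sends $s_v[n]\in\{0,\dots,S\}$ packets and spends power $c_vP_{s_v[n]}$. Here $c_v>0$, and $P_s$ is increasing and convex with $P_0=0$. We set $P_s=\infty$ outside $\{0,\dots,S\}$.

Let $y_v[n]$ count the packets that have arrived at the source but have not yet crossed link $v$:

$$y_v[n]=y_v[n-1]+a[n]-s_v[n],\qquad y_v[0]=0. \tag{1}$$

A relay can only send what it has received, and an end-to-end window $B$ limits the backlog along each path. Thus

$$0\le y_u[n]\le y_v[n]\le B\qquad\text{whenever }u\preceq v. \tag{2}$$

Unlimited buffers are treated in Corollary 2, and separate relay buffers in Theorem 4.

A policy chooses all $s_v[n]$, subject to (2), as functions of $m[1],\dots,m[n]$ and a shared random seed independent of the traffic. This gives each transmitter everything that could have reached it at one hop per timeslot. If packets can instead cross the whole tree within one timeslot, all clocks coincide and the definition covers every causal centralized policy.

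Fix a penalty $h(m,y)$ that is nondecreasing in $y$. The average power and the delay of link $v$ are

$$\bar P_v=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N \mathrm E\,c_vP_{s_v[n]},\qquad D_v=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N \mathrm E\,h(m[n],y_v[n]). \tag{3}$$

For $h=y/\rho$, Little's Law makes $D_v$ the mean queueing delay from the source to node $v$. The total delay is $D_v$ plus the number of hops. If packets are served in order and $m[n]$ records the last $\tau+1$ arrivals, then

$$h=\frac1\rho\min\Big\{a[n-\tau],\ \Big(y-\sum_{i=n-\tau+1}^{n}a[i]\Big)^+\Big\}$$

makes $D_v$ the fraction of packets whose queueing delay exceeds $\tau$.

### A. The Single-Link Tradeoff

For one link with $c=1$, let $D^*(x)$ be the infimum of the delay over policies with average power at most $x$. It is $\infty$ if there is no such policy. The function $D^*$ is nonincreasing, and it is convex because the seed can be used to mix policies.

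For Bernoulli batches of size $A$, buffer size $Q=B+A$ and $h=y/\rho$, the curve computed in [1] is $1+D^*$.

### B. Reduction to Finite Horizons

An *$N$-slot policy* is defined on timeslots $1,\dots,N$ and is evaluated by the averages in (3) without the limit. Let $D_N^*$ be the corresponding single-link tradeoff.

**Lemma 1.** Fix constraints $0\le y_v\le b_v$ for all $v$ and $y_v-y_u\le b_{uv}$ for some pairs $(u,v)$, with finite nonnegative constants. Suppose that an $N$-slot policy satisfying them is given for every $N$. Then some policy satisfies them for all time, and each of its powers and delays is at most the upper limit of the corresponding $N$-slot values.

*Proof.* See Appendix A. ∎

## III. Nested Threshold-Based Policies for the Lagrangian Relaxation Problem

This section concerns one link. A *slot cost* is a function $\kappa(m,y)$ that is finite exactly when $y$ lies in a finite integer interval not depending on $m$. The relaxed problem is to minimize the average of $P_{s[n]}+\kappa(m[n],y[n])$, starting from a backlog in that interval. The Lagrangian relaxation with multiplier $\lambda$ has $\kappa=\lambda h$ on $[0,B]$.

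A *rule* $F$ maps the queue length $q=y[n-1]+a[n]$ deterministically to the remaining backlog $y[n]$. We treat two settings together.

- **(A)** The horizon is $N$, and the rule may also depend on $m[1],\dots,m[n]$.
- **(B)** The horizon is infinite, the traffic is Markov, and the rule may also depend on $m[n]$.

In each setting there are finitely many rules.

For $f,f':\mathbb Z\to\mathbb R\cup\{\infty\}$, write $f\sqsupseteq f'$ if

$$f(y\wedge y')+f'(y\vee y')\le f(y)+f'(y')\qquad\text{for all }y,y', \tag{4}$$

where $\wedge$ and $\vee$ denote minimum and maximum. For finite functions, this says that $f-f'$ is nondecreasing. The relation is reflexive. It is preserved by sums, positive multiples, common shifts and pointwise limits.

Define $Tf(q)=\min_y\{P_{q-y}+f(y)\}$. When this is finite, let $Y_f(q)$ be the smallest minimizer.

**Lemma 2.** If $f\sqsupseteq f'$, then $Tf\sqsupseteq Tf'$. Moreover, $Y_f(q)\le Y_{f'}(q')$ whenever $q\le q'$ and both are defined.

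*Proof.* For all integers $q,q',y,y'$,

$$P_{(q\wedge q')-(y\wedge y')}+P_{(q\vee q')-(y\vee y')}\le P_{q-y}+P_{q'-y'}. \tag{5}$$

Indeed, the two indices on the left lie between those on the right and have the same sum, so convexity applies.

We may assume that $Tf(q)$ and $Tf'(q')$ are finite. Take $y=Y_f(q)$ and $y'=Y_{f'}(q')$. Adding (4) and (5) gives

$$\big[P_{(q\wedge q')-(y\wedge y')}+f(y\wedge y')\big]+\big[P_{(q\vee q')-(y\vee y')}+f'(y\vee y')\big]\le Tf(q)+Tf'(q').$$

The brackets are at least $Tf(q\wedge q')$ and $Tf'(q\vee q')$, which proves the first claim. If $q\le q'$, both bounds must be equalities. Then $y\wedge y'$ is a minimizer for $Tf(q)$. Since $y$ is the smallest one, $y\le y'$. ∎

**Theorem 1.** In setting (A) or (B), consider any finite family of slot costs. Each member $\kappa$ has a rule $F_\kappa$ that is optimal among all policies, and these rules can be chosen with the following properties.

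1. If $\kappa(m,\cdot)\sqsupseteq\kappa'(m,\cdot)$ for all $m$, then $F_\kappa(q)\le F_{\kappa'}(q')$ for all feasible $q\le q'$ and the same traffic history. Hence, when both rules see the same traffic, $y[0]\le y'[0]$ implies $y[n]\le y'[n]$ for all $n$.
2. If $\kappa'(m,y)=\kappa(m,y-d)$ for an integer $d$, then $F_{\kappa'}(q+d)=F_\kappa(q)+d$.

*Proof.* In setting (A), let $H_n=(m[1],\dots,m[n])$ and $V_{N+1}=0$. The dynamic programming recursion is

$$W_n(H_n,y)=\kappa(m[n],y)+\mathrm E\big[V_{n+1}(H_{n+1},y+a[n+1])\mid H_n\big],\qquad V_n(H_n,\cdot)=TW_n(H_n,\cdot).$$

Sending exactly the new arrivals is always allowed, so $W_n$ is finite exactly where $\kappa$ is. Let $F_\kappa$ choose the smallest minimizer. By backward induction and Lemma 2, $\kappa\sqsupseteq\kappa'$ implies $W_n\sqsupseteq W_n'$ for every history. The second part of Lemma 2 orders the rules, and induction on $n$ orders the trajectories. Property 2 holds because the recursion commutes with shifts of $y$.

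In setting (B), fix a discount factor $\beta<1$. Run the same recursion as value iteration from $V=0$, with $m[n]$ in place of $H_n$ and the expectation multiplied by $\beta$. The relation $\sqsupseteq$ passes to the limit. The smallest minimizers in the limit are discount-optimal [15, Ch. 6] and have both properties.

The family and the set of rules are finite. Hence there is a sequence $\beta_i\uparrow1$ along which all the chosen rules are constant. Call them $F_\kappa$. The cost sequence of any feasible policy is bounded, so its upper average is at least the upper limit of $(1-\beta_i)$ times its discounted cost. By discount optimality, this is at least the corresponding limit for $F_\kappa$. That limit is the average cost of $F_\kappa$, because $F_\kappa$ generates a finite Markov chain. ∎

The threshold structure of [1, Theorem 2] is a special case.

**Corollary 1.** If $\kappa$ is convex in $y$, then $F_\kappa$ can be taken to be threshold-based: the rate $q-F_\kappa(q)$ rises by $0$ or $1$ when $q$ rises by $1$.

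*Proof.* Convexity gives $\kappa(m,\cdot+1)\sqsupseteq\kappa(m,\cdot)$. Add the shifted cost to the family. Theorem 1 then gives $F_\kappa(q+1)-1\le F_\kappa(q)\le F_\kappa(q+1)$. ∎

**Lemma 3.** In setting (A) or (B), there are rules $F_0,\dots,F_J$ with powers $X_0>\dots>X_J$ and delays $d_0<\dots<d_J$ such that:

1. The single-link tradeoff is $\infty$ below $X_J$, interpolates the points $(X_j,d_j)$ linearly, and equals $d_0$ above $X_0$.
2. For $i\le j$, the backlog under $F_i$ never exceeds the backlog under $F_j$ on the same traffic.

If $h$ is convex in $y$, the rules are threshold-based.

*Proof.* Let $g(\lambda)$ be the minimum of power plus $\lambda$ times delay over the finitely many rules. It is concave and piecewise linear. By Theorem 1, the power $X$ and delay $D$ of any policy satisfy

$$X+\lambda D\ge g(\lambda)\qquad\text{for all }\lambda>0. \tag{6}$$

Choose $\lambda_0>\dots>\lambda_J>0$, one in the interior of each linear piece of $g$ on $(0,\infty)$. Let $F_j$ be the rules that Theorem 1 gives for the slot costs $\lambda_jh$ on $[0,B]$.

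The line $X_j+\lambda d_j$ lies above $g$ and touches it at $\lambda_j$, so it is the $j$th piece of $g$. Thus (6) says that $(X,D)$ dominates a point of the polygonal line through the points $(X_j,d_j)$. Every point of that line is attained by mixing two consecutive rules. This proves the first claim.

Since $h$ is nondecreasing, $\lambda_ih\sqsupseteq\lambda_jh$ for $i\le j$. The remaining claims follow from Theorem 1 and Corollary 1. ∎

## IV. Optimal Policy for the Constrained Network Problem

### A. The Bottleneck Law

**Theorem 2.** In the model of Section II, the budgets $\bar P_v\le P_v^{\rm th}$ can be met if and only if $D^*(P_v^{\rm th}/c_v)<\infty$ for every $v$. In that case, every policy that meets them satisfies

$$D_v\ge\max_{u\preceq v}D^*\!\left(P_u^{\rm th}/c_u\right)\qquad\text{for all }v, \tag{7}$$

and one such policy attains equality for all $v$ simultaneously.

For Markov traffic, this policy can be chosen so that, after one shared random draw, each link applies a stationary rule to $m[n]$ and its own counter $y_v[n-1]+a[n]$. The rules are threshold-based if $h$ is convex in $y$.

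*Proof.* Under any network policy, the schedule of link $u$ is itself a single-link policy. Hence $D_u\ge D^*(P_u^{\rm th}/c_u)$, and this value is finite. By (2), $D_v\ge D_u$ for $u\preceq v$. This proves necessity and (7).

For achievability, put

$$x_v=\min_{u\preceq v}P_u^{\rm th}/c_u .$$

The right side of (7) is $D^*(x_v)$, and $x_v$ is nonincreasing along each path.

**Part I. Settings (A) and (B).** Take the rules of Lemma 3. Let $t(x)$ be the piecewise linear function with $t(X_j)=j$ and $t(x)=0$ for $x\ge X_0$. Draw $U$ uniformly from $[0,1)$, and let link $v$ use

$$y_v[n]=F_{j(v)}\big(y_v[n-1]+a[n]\big),\qquad j(v)=\lfloor t(x_v)+U\rfloor. \tag{8}$$

If $u\preceq v$, then $j(u)\le j(v)$ for every value of $U$. By Lemma 3, constraint (2) holds on every sample path.

The index $j(v)$ takes at most two consecutive values and has mean $t(x_v)$. So link $v$ has power $c_v\min\{x_v,X_0\}\le P_v^{\rm th}$, and its delay is the single-link optimum at $x_v$. This proves the theorem for Markov traffic, and its $N$-slot version for all traffic.

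**Part II. Stationary ergodic traffic.** Fix $\epsilon>0$ and a link $v$. By the definition of $D^*$, some single-link policy has $N$-slot power at most $x_v+\epsilon$ and $N$-slot delay at most $D^*(x_v)+\epsilon$ for all large $N$. There are finitely many links, so there is a sequence $\epsilon_N\to0$ with

$$D_N^*(x_v+\epsilon_N)\le D^*(x_v)+\epsilon_N\qquad\text{for all }v\text{ and }N.$$

Apply Part I with horizon $N$ and the values $x_v+\epsilon_N$. Lemma 1 joins these policies into one with $\bar P_v\le c_vx_v$ and $D_v\le D^*(x_v)$. ∎

Theorem 2 describes the whole $2K$-dimensional delay-power region by the one curve $D^*$. Under (8), a relay link with the same $x_v$ as its parent forwards every packet at once. Packets wait only at the source and in front of links that are weaker than all links before them. After the initial draw, the only signalling is the traffic state, which is one bit per timeslot in the Bernoulli model of [1].

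**Corollary 2.** Let $B=\infty$ and $h=y/\rho$. Then (7) holds. If its right sides are finite, then for every $\epsilon>0$ some policy meets all budgets and all bounds in (7) to within $\epsilon$.

*Proof.* The lower bound is unchanged. Given a single-link policy with finite delay $D$, replace $y[n]$ by $\min\{y[n],B'\}$. The new rate lies between $a[n]$ and the old rate. It differs from the old rate only if $y[n-1]>B'$ or $y[n]>B'$. By Markov's inequality, the power grows by at most $2P_S\rho D/B'$, and the delay does not grow. Now apply Theorem 2 with a large window $B'$ and slightly larger budgets. ∎

### B. Algorithm for a Total Power Budget

Suppose that node $v$ has weight $\omega_v\ge0$, and that we minimize $\sum_v\omega_vD_v$ subject to $\sum_v\bar P_v\le P^{\rm th}$. For a set $b$ of links, define

$$C_b=\sum_{v\in b}c_v,\qquad \Omega_b=\sum_{v\in b}\omega_v,\qquad \theta_b=\Omega_b/C_b .$$

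Algorithm 1 is the classical ratio-merging procedure for trees [16]. A similar partition appears in deterministic lot sizing [17].

**Algorithm 1. Partitioning the Tree into Blocks**

1. Make each link an open block.
2. Choose an open block $b$ with the largest ratio $\theta_b$.
3. If the top link of $b$ leaves the source, or its parent lies in a closed block, close $b$. Otherwise merge $b$ with the block containing that parent.
4. Return to step 2 until all blocks are closed.

**Theorem 3.** The infimum of $\sum_v\omega_vD_v$ subject to $\sum_v\bar P_v\le P^{\rm th}$ equals

$$\inf\Big\{\sum_b\Omega_bD^*(x_b)\ :\ \sum_bC_bx_b\le P^{\rm th},\ \ D^*(x_b)<\infty\text{ for all }b\Big\}, \tag{9}$$

where $b$ ranges over the blocks produced by Algorithm 1.

*Proof.* See Appendix B. ∎

The network thus behaves like a collection of separate links, one for each block. The blocks depend only on the tree, the gains and the weights. They do not depend on the traffic, the power function, the penalty or the budget.

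### C. Separate Relay Buffers

Now replace (2) by $0\le y_v[n]-y_u[n]\le B_v$, where $u$ is the parent of $v$, and $y_u=0$ if $v$ leaves the source. In other words, at most $B_v$ packets may be left waiting in front of link $v$. Put $\bar B_v=\sum_{u\preceq v}B_u$. Let $X_{\min}(B)$ be the infimum of the single-link power with window $B$.

**Theorem 4.** With separate buffers, the power budgets can be met if and only if $P_v^{\rm th}\ge c_vX_{\min}(\bar B_v)$ for every $v$.

*Proof.* Necessity follows from $y_v\le\bar B_v$.

For sufficiency, let $\iota[l,r]$ be the slot cost that is $0$ on $[l,r]$ and $\infty$ elsewhere. By (4), $\iota[l,r]\sqsupseteq\iota[l',r']$ when $l\le l'$ and $r\le r'$. With horizon $N$, let link $v$ use the rule of Theorem 1 for $\iota[0,\bar B_v]$, which minimizes its power. If $u$ is the parent of $v$, then

$$\iota[0,\bar B_u]\sqsupseteq\iota[0,\bar B_v]\sqsupseteq\iota[B_v,\bar B_v].$$

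The third cost is the first one shifted by $B_v$, so its trajectory from initial backlog $B_v$ is $y_u+B_v$. Theorem 1 gives $y_u\le y_v\le y_u+B_v$. Lemma 1 completes the proof. ∎

Every link therefore reaches the power it could reach if it alone controlled all the buffers on its path.

### D. Several Sessions on Gaussian Links

Let several sessions share a graph, each with its own tree and window. Their arrivals are mutually independent and i.i.d. over time, with $\Pr\{a[n]=0\}>0$. Each session sends at most $S$ packets per link and timeslot. Link $e$ spends power $c_e(\zeta^s-1)$ to send a total of $s$ packets, where $\zeta>1$.

Call a policy *session-wise* if each session uses only its own traffic and its own independent seed, and the distribution of its rate on each link converges as $n\to\infty$. Let $X_i^*(d)$ be the least single-link power with which session $i$ has mean queueing delay at most $d$, for $P_s=\zeta^s-1$. Define $R_i(d)=\log_\zeta(1+X_i^*(d))$.

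**Corollary 3.** Let $d_{i,e}$ be the tightest mean-delay target of session $i$ at or beyond link $e$. A session-wise policy meeting all targets and budgets exists if and only if

$$\sum_{i\text{ using }e}R_i(d_{i,e})\le\log_\zeta\!\left(1+P_e^{\rm th}/c_e\right)\qquad\text{for every link }e. \tag{10}$$

*Proof.* Let $x_{i,e}=\lim_n\mathrm E\,\zeta^{s_{i,e}[n]}-1$. By independence, link $e$ has power $c_e\big(\prod_i(1+x_{i,e})-1\big)$. By (7), the targets force $x_{i,e}\ge X_i^*(d_{i,e})$, which gives (10).

Conversely, $X_i^*(d_{i,e})$ is nonincreasing along each path. So policy (8) meets the targets of session $i$ within these powers. It remains to check convergence. Under a fixed rule, the smallest backlog in a closed class stays unchanged when no packet arrives. Every closed class is therefore aperiodic, and the distributions converge. ∎

Within the session-wise class, $R_i(d)$ is thus an exact effective bandwidth in the spirit of [18]. Corollary 3 makes no claim about policies that coordinate different sessions.

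## V. Links with Different Power Functions

We return to one stream and constraint (2), with Markov traffic and $S\ge2$. Link $k$ now has its own increasing, strictly convex power function $P^k$ with $P_0^k=0$. Define

$$p_s^k=P_s^k-P_{s-1}^k,\qquad \Delta_r^k=p_{r+1}^k-p_r^k>0\quad(1\le r\le S-1).$$

### A. Necessity of a Common Power Function

**Theorem 5.** For a two-hop line and mean delay, the following are equivalent.

1. For all Markov traffic, windows and budgets, the least end-to-end queueing delay is the larger of the two optimal single-link delays.
2. $P_s^2=cP_s^1+c's$ for some constants $c>0$ and $c'$.

*Proof.* See Appendix C. ∎

Without a common power function, no efficiently computable description can replace Theorem 2 unless P = NP.

**Theorem 6.** Given a tree, a rational Markov traffic model, a table of $P^k$ for each link, and rational budgets, it is NP-hard to decide whether the budgets can be met. This holds even for trees of depth two with $B=1$.

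*Proof.* See Appendix D. ∎

### B. When Relay Buffers Are Unnecessary

A line with one destination can still reduce to a single queue. Number its links $1,\dots,K$ from the source. A *forwarding policy* has $y_1=\dots=y_K$, so packets wait only at the source.

**Theorem 7.** For a line, the following are equivalent.

1. For all Markov traffic, windows, penalties and total power budgets, the least delay $D_K$ equals the optimal delay of one link with power function $P^1+\dots+P^K$. Thus a forwarding policy is optimal.
2. For each $k<K$, the ratio
$$\frac{\Delta_r^{k+1}+\dots+\Delta_r^K}{\Delta_r^1+\dots+\Delta_r^K} \tag{11}$$
is nondecreasing in $r$.

*Proof.* See Appendix E. ∎

Condition 2 compares how fast the curvatures grow, much as prudence does in the theory of precautionary saving [19].

**Corollary 4.** Suppose that $\Delta_r^{k+1}/\Delta_r^k$ is nondecreasing in $r$ for each $k$. Then, for Markov traffic, every vector $(\bar P_1,\dots,\bar P_K,D_K)$ achieved on the line is matched or improved in all coordinates by a forwarding policy.

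*Proof.* The hypothesis is a likelihood-ratio ordering, so it implies condition 2 for the functions $\nu_kP^k$ with any weights $\nu_k>0$. By Theorems 7 and 1, for every $\lambda>0$ the value $\sum_k\nu_k\bar P_k+\lambda D_K$ is at least its minimum over the finitely many stationary forwarding rules. By the separating hyperplane theorem, the given vector dominates a convex combination of their vectors. The seed realizes this combination. ∎

For Gaussian links, $P_s^k=c_k(\zeta_k^s-1)$, where $\zeta_k$ decreases with the bandwidth. Corollary 4 therefore applies whenever the bandwidth never increases along the line. If $S\ge3$ and the second of two hops is wider than the first, Theorem 7 shows that a relay buffer strictly helps for some traffic, although neither channel fades.

## VI. Numerical Results

We use the small example of [1]. Batches of $3$ packets arrive with probability $0.4$, and $S=3$, $P_s=s^2$ and $Q=6$, so $B=3$. Table I lists the six vertex rules for the mean delay. The values come from their stationary distributions and are rounded. In each row the rates are at most those of the row above, in agreement with Theorem 1.

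**Table I. Vertices of the Single-Link Curve**

| Rule | Rates for $q=0,\dots,6$ | Power $X_j$ | Queueing delay $d_j$ |
|---|---|---|---|
| $F_0$ | 0, 1, 2, 3, 3, 3, 3 | 3.600 | 0 |
| $F_1$ | 0, 1, 2, 2, 3, 3, 3 | 2.640 | 0.333 |
| $F_2$ | 0, 1, 2, 2, 2, 3, 3 | 2.448 | 0.467 |
| $F_3$ | 0, 1, 2, 2, 2, 2, 3 | 2.326 | 0.575 |
| $F_4$ | 0, 1, 1, 2, 2, 2, 3 | 2.236 | 0.684 |
| $F_5$ | 0, 1, 1, 1, 2, 2, 3 | 2.109 | 1.211 |

Consider a tree in which link 1 feeds links 2 and 3, link 3 feeds link 4, and link 4 feeds link 5. Let the normalized budgets $P_v^{\rm th}/c_v$ be $2.64$, $3$, $2.448$, $2.2$ and $2.5$.

By (8), links 1 and 2 use $F_1$, and link 3 uses $F_2$. Links 4 and 5 both use $F_5$ with probability $0.283$, and $F_4$ otherwise. The queueing delays from the source to the five nodes are $0.333$, $0.333$, $0.467$, $0.833$ and $0.833$. No policy within the budgets lowers any of them.

## VII. Conclusion

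For one stream on a tree of static, non-interfering links with proportional convex power functions and a common window, the single-link curve determines the whole delay-power region. Each node sees only the queueing delay of the weakest link on its path. Among strictly convex functions, proportionality up to a linear term is necessary for this law, and the tree problem with unrestricted convex functions is NP-hard. Interference, opportunistic scheduling over independently fading links, and splitting a stream over several routes are not covered by these results.

## Appendix A: Proof of Lemma 1

Divide time into frames of lengths $1,2,3,\dots$. In the frame of length $N$, simulate the given $N$-slot policy from zero backlog, with a fresh seed and only the traffic states of that frame. Let $z_v[n]$ be the simulated backlogs. By stationarity, the simulation has the given $N$-slot averages. Define the actual backlogs by

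$$y_v[n]=\max\{z_v[n],\ y_v[n-1]+a[n]-S\}.$$

By induction and $a[n]\le S$, both vectors inside the maximum satisfy the upper bounds and the difference constraints. So does their componentwise maximum, which is also nonnegative. The actual rate is $\min\{y_v[n-1]+a[n]-z_v[n],\,S\}$. It lies between the simulated rate and $S$, so the policy is feasible.

Once $y_v=z_v$, the two agree for the rest of the frame. Until then, $y_v$ falls by $S-a[n]$ in each timeslot. They therefore agree by the first time $\tau$ at which the sum of $S-a[n]$ from the start of the frame reaches $b_v$.

The distribution of $\tau$ is the same for all frames. It is almost surely finite, by ergodicity and $\rho<S$. Hence $\mathrm E\min\{\tau,N\}=o(N)$. All costs are bounded, so the actual and simulated frame averages differ by $o(1)$. The current frame is a vanishing fraction of the elapsed time, and the lemma follows. ∎

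## Appendix B: Proof of Theorem 3

**Part I. Properties of the blocks.** Let $\theta^*$ be the largest ratio among the open blocks. It never increases during Algorithm 1. For a link $v$ of block $b$ other than its top link, call $\{u\in b:v\preceq u\}$ a *branch* of $b$.

We claim that every branch of an open block has ratio at least $\theta^*$. Initially there are no branches. When $b$ is merged upward, it has ratio $\theta^*$. Each branch of the merged block is an old branch, or $b$, or the disjoint union of an old branch with $b$. So the claim is preserved.

A block has ratio $\theta^*$ when it closes. Hence each branch of a final block $b$ has ratio at least $\theta_b$. Also, blocks close in nonincreasing order of ratio, and each closes after the blocks above it.

**Part II. Lower bound.** Take any policy within the budget, and let $v^-$ denote the parent of $v$. Since $\sum_{v\in b}(\omega_v-\theta_bc_v)=0$, summation by parts gives

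$$\sum_{v\in b}(\omega_v-\theta_bc_v)D_v=\sum_{v\in b,\ v\text{ not top}}(D_v-D_{v^-})\sum_{u\in b,\ v\preceq u}(\omega_u-\theta_bc_u)\ge0.$$

Put $x_b=\sum_{v\in b}\bar P_v/C_b$. By the convexity of $D^*$, the value $D^*(x_b)$ is finite and

$$\sum_{v\in b}\omega_vD_v\ge\theta_b\sum_{v\in b}c_vD^*(\bar P_v/c_v)\ge\Omega_bD^*(x_b).$$

Summing over the blocks shows that (9) is a lower bound.

**Part III. Achievability.** Take $(x_b)$ feasible in (9), and list the blocks in closing order. Suppose that two adjacent groups, each with a common value of $x$, have $\theta_1\ge\theta_2$ but $x_1<x_2$. Replace both values by their $C$-weighted mean $\bar x$, which keeps the total power. Convexity and monotonicity give

$$C_1\big(D^*(x_1)-D^*(\bar x)\big)\ge C_2\big(D^*(\bar x)-D^*(x_2)\big)\ge0.$$

Since $\theta_1\ge\theta_2\ge0$, the objective does not increase. Treat the two groups as one from now on. The ratios of the groups remain ordered.

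After finitely many steps, $x_b$ is nonincreasing in closing order, and hence along every path. Theorem 2 with budgets $c_vx_b$ for $v\in b$ then gives $D_v=D^*(x_b)$. ∎

## Appendix C: Proof of Theorem 5

We first prove a bound that is also used in Appendices D and E. Fix one link, and set $p_0=-\infty$ and $p_{S+1}=+\infty$. We say that the link *holds* in timeslot $n$ if $y[n]=1$.

**Lemma 4.** Let the traffic be Markov and $B=1$. Choose a finite price $\pi(m)\in[p_{a(m)},p_{a(m)+1}]$ for each state, and define the gain

$$\gamma(m)=\pi(m)-\mathrm E\big[\pi(m[n+1])\mid m[n]=m\big].$$

Then every policy satisfies

$$\sum_{n=1}^N\mathrm E\,P_{s[n]}\ge N\,\mathrm E\,P_{a[1]}-\sum_{n=1}^N\mathrm E\big[\gamma(m[n])\,y[n]\big]-O(1). \tag{12}$$

The two sides differ by $O(1)$ if $y$ rises only in timeslots with $\pi=p_a$ and falls only in timeslots with $\pi=p_{a+1}$.

*Proof.* Convexity gives $P_{s[n]}\ge P_{a[n]}+\pi(m[n])(y[n-1]-y[n])$, with equality in the stated case. Sum over $n$ and collect the coefficient of each $y[n]$. Since $y[n]$ is determined by the seed and the states up to time $n$, we may replace $\pi(m[n+1])$ by its conditional mean. ∎

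Suppose that statement 2 of the theorem holds. The backlog is bounded, so the term $c's$ adds the constant $c'\rho$ to the power of link 2 under every policy. Statement 1 then follows from Theorem 2.

Suppose that statement 2 fails. Then $\Delta_r^2/\Delta_r^1$ is not constant in $r$. Hence there are rates $r,t$ and positive integers $n_r,n_t$ with

$$\Delta_r^1/n_r>\Delta_t^1/n_t,\qquad \Delta_r^2/n_r<\Delta_t^2/n_t. \tag{13}$$

For $j\in\{r,t\}$, define the arrival word

$$E_j=(j+1,\ \underbrace{j,\dots,j}_{n_j-1},\ j-1,\ S,\ 0).$$

Call its first $n_j$ timeslots *type $j$*, and its second-to-last timeslot a *peak*. Let the traffic be periodic, with $n_t$ copies of $E_r$ and $n_r$ copies of $E_t$ in each period. The state is the phase, which starts uniformly at random. Take $B=1$.

For link $k$, let the price fall linearly from $p_{j+1}^k$ to $p_j^k$ over the first $n_j+1$ timeslots of $E_j$. Let it be $p_S^k$ and $p_1^k$ in the last two. The gain $\gamma^k$ is then $\Delta_j^k/n_j$ on type $j$, is $\sum_i\Delta_i^k$ on peaks, and is negative elsewhere.

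Let $z^1$ be the schedule that holds exactly on type $r$ and on peaks. Let $z^2$ hold exactly on type $t$ and on peaks. Both hold in the same fraction $\sigma$ of the timeslots, and both make (12) tight. Give link $k$ the power of $z^k$ as its budget. Each optimal single-link delay is then at most $\sigma/\rho$.

Take any two-hop policy within these budgets. Along a subsequence of horizons, the expected fraction of the timeslots of phase $m$ in which link $k$ holds converges to some $\eta^k(m)$. Write $\langle\cdot\rangle$ for the average over phases. By (2) and (12),

$$0\le\eta^1\le\eta^2\le1,\qquad \langle\gamma^k\eta^k\rangle\ge\langle\gamma^kz^k\rangle\quad(k=1,2), \tag{14}$$

and $\rho D_2\ge\langle\eta^2\rangle$.

Suppose that $\langle\eta^2\rangle\le\sigma$. By (13), there is $\lambda_k>0$ with $\gamma^k>\lambda_k$ where $z^k=1$ and $\gamma^k<\lambda_k$ elsewhere. Every term of $\langle(\gamma^k-\lambda_k)(z^k-\eta^k)\rangle$ is nonnegative. The total is at most zero, by (14) and $\langle\eta^k\rangle\le\sigma$. Hence $\eta^k=z^k$ for both $k$, which contradicts $\eta^1\le\eta^2$ on type $r$.

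The set defined by (14) is compact, so the infimum of $D_2$ strictly exceeds $\sigma/\rho$. Statement 1 fails. ∎

## Appendix D: Proof of Theorem 6

Let $\Phi$ be a CNF formula with $M$ variables and $\#\Phi$ satisfying assignments. Number its literals $1,\dots,2M$, and put $L=2M+1$, $r=L+1$ and $S=2L+2$. The tree has one root link, which feeds one leaf link for each clause. The window is $B=1$.

**Part I. Construction.** For a leaf, let $\chi(\ell)=1$ if literal $\ell$ belongs to its clause, and $\chi(\ell)=0$ otherwise, with $\chi(L)=0$. For the root, let $\chi(\ell)=1$ only for $\ell=L$. Each link has marginal powers

$$p_r=-1,\qquad p_{r+1}=1,\qquad p_{r-\ell}=-10\ell,\qquad p_{r+1+\ell}=10\ell-8\chi(\ell)\quad(1\le\ell\le L).$$

These are strictly increasing in the index. Adding $10L+1$ to all of them makes the power function increasing and changes the average power of every policy by the same constant. We may therefore work with the values above.

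An *exit of type $\ell$* consists of three timeslots with arrivals $(\xi,S,0)$, where $\xi$ is uniform on $\{r-\ell-1,\ r+\ell\}$. Note that $\mathrm E\,p_{\xi+1}=-4\chi(\ell)$.

The traffic consists of independent frames. For $i=1,\dots,M$ in turn, a *literal slot* has $r$ arrivals, and its state shows a uniformly chosen literal $\ell$ of variable $i$. After each literal slot, with probability $1/2$ the frame ends with an exit of type $\ell$. If no such exit occurs, there is a *test slot* with $r$ arrivals, followed by an exit of type $L$. The state reveals no future random choice. This is an irreducible Markov chain with $O(M)$ states.

**Part II. The leaves.** Fix a leaf. We seek functions $u$ and $w$ such that $w(m)=\mathrm E[u(m[n+1])\mid m[n]=m]$, and $u(m)$ is the point of $[p_{a(m)},p_{a(m)+1}]$ nearest to $w(m)$. Working backward through a frame gives a solution.

- In the three exit slots, $u$ equals $p_{\xi+1}$, $p_S$ and $p_1$.
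- In the test slot, $w=u=0$.
- In a literal slot, $u\in[-1,1]$ and $|w+2\chi(\ell)|\le1/2$.

The last exit slot has $w\in[-1,1]$, which exceeds $p_1$ as required.

Put $G_m(y')=\min_{y\in\{0,1\}}\{P_{a(m)+y'-y}+w(m)y\}$. Direct evaluation gives $G_m(1)-G_m(0)=u(m)$. Define

$$e[n]=P_{s[n]}+w(m[n])\,y[n]-G_{m[n]}(y[n-1])\ge0.$$

We have $\mathrm E[u(m[n])y[n-1]]=\mathrm E[w(m[n-1])y[n-1]]$, so these terms telescope. The power of the leaf is therefore $\mathrm E\,G_{m[1]}(0)$ plus the upper average of $\mathrm E\,e[n]$.

Give the leaf the budget $\mathrm E\,G_{m[1]}(0)$. Since $e[n]$ takes finitely many values, the leaf meets this budget exactly when the expected number of timeslots $n\le N$ with $e[n]>0$ is $o(N)$.

The condition $e[n]=0$ forces the leaf to hold in the middle exit slot and to be empty after the last one. It also forces the leaf to hold in a literal slot with $\chi(\ell)=1$, where $w<-1$. In all other literal slots and in the test slot, $|w|<1$, so the backlog must stay unchanged. Thus, outside a vanishing fraction of frames, the leaf holds in the test slot if and only if the displayed assignment satisfies its clause.

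**Part III. The root.** Apply Lemma 4 with price $-1$ in literal and test slots, and prices $p_{\xi+1},p_S,p_1$ in an exit. The gain is $3$ in the test slot, $p_S-p_1$ in the middle exit slot, and at most $0$ elsewhere.

By (2), the root can hold only when every leaf holds. A frame reaches the test slot with a satisfying assignment with probability $4^{-M}\#\Phi$. Let $\Lambda$ be the mean frame length. When the leaves meet their budgets, the power of the root is at least

$$\mathrm E\,P_{a[1]}-\frac{p_S-p_1+3\cdot4^{-M}\#\Phi}{\Lambda}. \tag{15}$$

This value is attained when the leaves keep $e[n]=0$ and the root holds exactly in the middle exit slots and in the test slots with a satisfying assignment.

Give the root the budget (15) with $\#\Phi$ replaced by $1$. All data are rational and computable in polynomial time. The budgets can be met if and only if $\Phi$ is satisfiable. ∎

## Appendix E: Proof of Theorem 7

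**Part I. Statement 2 implies statement 1.** For a single-link schedule $y$ with rates $s[n]$, define $I_j(y)=\sum_{n\le N}(s[n]-j)^+$. We use the identity

$$P_s^k=p_1^ks+\sum_{j=1}^{S-1}\Delta_j^k(s-j)^+. \tag{16}$$

Let $y'\le y''$ be schedules with rates $s'$ and $s''$. Define their *merger at rate $r$* causally by $y[0]=0$ and

$$y[n]=\operatorname{median}\{y'[n],\ y[n-1]+a[n]-r,\ y''[n]\}.$$

Then $y'\le y\le y''$. If $s[n]<r$, then $y[n]=y'[n]$ and so $s[n]\ge s'[n]$. If $s[n]>r$, then $y[n]=y''[n]$ and so $s[n]\le s''[n]$. Hence

$$\min\{s'[n],r\}\le s[n]\le\max\{s''[n],r\}.$$

In particular, the merger is feasible and $I_r(y)\le I_r(y'')$. For $j\le r$, we have $(j-s[n])^+\le(j-s'[n])^+$. Also $\sum_{n\le N}s[n]\le\sum_{n\le N}s'[n]$, because $y[N]\ge y'[N]$. Since $(s-j)^+=(j-s)^++s-j$, it follows that $I_j(y)\le I_j(y')$ for all $j\le r$.

Now take any policy $y_1\le\dots\le y_K$ for the line, and put $\Delta_r=\sum_k\Delta_r^k$. Statement 2 says that the distributions $(\Delta_r^k/\Delta_r)_{k=1}^K$ increase stochastically with $r$. Evaluate their quantile functions at one independent uniform variable. This gives random links $k_1\le\dots\le k_{S-1}$ with $\Pr\{k_r=k\}=\Delta_r^k/\Delta_r$.

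Put $z^1=y_{k_1}$. For $r\ge2$, let $z^r$ be the merger at rate $r$ of $z^{r-1}$ and $y_{k_r}$. It is well defined because $z^{r-1}\le y_{k_{r-1}}\le y_{k_r}$. By induction, $z=z^{S-1}$ satisfies $z\le y_K$ and $I_r(z)\le I_r(y_{k_r})$ for every $r$. Therefore

$$\sum_r\Delta_r\,\mathrm E\,I_r(z)\le\sum_k\sum_r\Delta_r^k\,\mathrm E\,I_r(y_k).$$

The linear terms in (16) differ between schedules by $O(1)$. So $z$ is a single-link policy for $P^1+\dots+P^K$ with power at most $\sum_k\bar P_k$ and delay at most $D_K$.

Conversely, the optimal single-link policy of Lemma 3 can be used on all $K$ links at once. All its averages converge, so the link powers add up to its single-link power. This proves statement 1.

**Part II. Statement 1 implies statement 2.** Suppose that (11) strictly decreases from $r$ to $r+1$ for some $k$, where $r\le S-2$. Use the superscripts "up" and "dn" for sums over links $1,\dots,k$ and $k+1,\dots,K$. We can choose $\alpha\in(0,1)$ with

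$$\frac{\Delta_r^{\rm up}}{\Delta_{r+1}^{\rm up}}<\frac{\alpha}{1-\alpha}<\frac{\Delta_r^{\rm dn}}{\Delta_{r+1}^{\rm dn}}.$$

Let $B=1$, and let the traffic consist of independent frames $(r+1,\xi,S,0)$. Here $\xi=r+1$ with probability $\alpha$ and $\xi=r-1$ otherwise. The state is the position in the frame together with the current arrival.

For link $j$, apply Lemma 4 with prices $p_{r+1}^j,\ p_{\xi+1}^j,\ p_S^j,\ p_1^j$. The gain in the first timeslot is

$$\gamma^j=(1-\alpha)\Delta_r^j-\alpha\Delta_{r+1}^j,$$

so $\gamma^{\rm up}<0<\gamma^{\rm dn}$. The gains in the third timeslot sum to $\Gamma=\sum_j(p_S^j-p_1^j)$, and all other gains are nonpositive.

Compared with sending all arrivals immediately, a forwarding policy therefore saves at most $\Gamma+(\gamma^{\rm up}+\gamma^{\rm dn})^+$ per frame. Now let all links hold in the third timeslot, and let links $k+1,\dots,K$ also hold in the first. This policy satisfies (2), makes (12) tight, and saves $\Gamma+\gamma^{\rm dn}$, which is strictly more. No forwarding policy meets its total power, so statement 1 fails. ∎
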